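\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}_\sigma}
\newcommand{\hD}{\widehat{\mathsf{D}}_\sigma}
\newcommand{\tD}{\widetilde{\mathsf{D}}_\sigma}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Bounds for Plug-and-Play Proximal Gradient Descent Under Prior Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much stationarity plug-and-play proximal gradient descent (PnP-PGD) can lose when its denoiser is built for the wrong prior. We replace the convergence bound of Xu, Li and Tang by one whose rate constant and error floor are both optimal, and we drop their assumption that the denoising residual is contractive. No algorithm using the same denoiser can guarantee a lower floor. We also find the exact amplification of the denoiser error over the whole stable range of the regularization parameter, and show that an averaging step attains the optimal floor for every value of that parameter. For MMSE denoisers we bound every iterate in terms of a divergence between the two posteriors, with no regularity assumption on either prior.
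\end{abstract}

\section{Introduction}

In a linear inverse problem one observes $y=Ax+e$, with $A$ a known operator and $e$ noise, and seeks the signal $x\in\R^n$. The variational approach computes
\begin{equation}
x^*\in\operatorname*{arg\,min}_x\ \lambda f(x)+\phi(x),
\end{equation}
in which $f$ measures the misfit to the data, $\phi$ encodes the prior, and $\lambda>0$ balances the two. Proximal gradient descent treats the two terms in turn:
\begin{equation}\tag{PGD}
z_{k+1}=x_k-\lambda\nabla f(x_k),\qquad x_{k+1}=\mathsf{prox}_\phi(z_{k+1}),
\end{equation}
where $\mathsf{prox}_\phi(z)=\operatorname*{arg\,min}_x\{\frac12\|x-z\|^2+\phi(x)\}$. Plug-and-play (PnP) methods use a denoiser for the second step. If that denoiser comes from the wrong prior, the iterates generally miss the stationary points of the intended objective. This paper computes by how much.

\section{Theory}

\begin{table}[t]
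\centering
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Range of $\ell=\lambda L_f$} & \textbf{Error floor} & \textbf{Floor sharp?}\\
\midrule
\multicolumn{4}{l}{\emph{Target denoiser}}\\
\midrule
\cite{hurault23,rotaru24} & $\ell<1+1/\Lambda$ & --- & ---\\
\midrule
\multicolumn{4}{l}{\emph{Mismatched denoiser}}\\
\midrule
\cite{xu26a} & $\ell<1$ & $\big(\frac{16}{1-\ell}+\frac4\mu\big)\epsilon$ & no\\[2pt]
\cite{xu26b} & $\ell<1$ & $\big(\frac{16}{1-\ell}+\frac4\mu\big)\frac{d^2}{2\mu}$ & no\\[2pt]
Theorem~\ref{thm:main} & $\ell\le1$ & $2\epsilon/\mu$ & yes, over all algorithms\\
Theorem~\ref{thm:large}, plain & $\ell<1+1/\Lambda$ (maximal) & $\Gamma^2d^2$ & yes, for PnP-PGD\\
Theorem~\ref{thm:large}, averaged & every $\ell$ & $2\epsilon/\mu$ & yes, over all algorithms\\
\bottomrule
\end{tabular}
\caption{Nonconvex guarantees for PnP-PGD. The error floor is the limit of the bound on the mean squared gradient when every step has proximal error $\epsilon$, or denoiser error $d$. The target denoiser has slopes in $[\mu,\Lambda]$, and $\Gamma$ is given in \eqref{eq:Gamma}.}
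\label{tab}
\end{table}

Prior mismatch was analyzed for RED and PnP-ADMM by Shoushtari et al.~\cite{sh22,sh24}, assuming bounded iterates. The work closest to ours is that of Xu, Li and Tang~\cite{xu26a}, who treated PnP-PGD without this assumption by viewing the denoiser as an inexact proximal step in the sense of~\cite{schmidt}. Their sequel~\cite{xu26b} expresses the same bound through the distance between the denoisers and extends it to learned proximal networks.

More is known when there is no mismatch. Hurault et al.~\cite{hurault23} enlarged the admissible range of $\lambda$ and gave modified schemes that lift the restriction. Tight rates follow from the analysis of the difference-of-convex algorithm (DCA) by Abbaszadehpeivasti, de Klerk and Zamani~\cite{akz} and by Rotaru, Patrinos and Glineur~\cite{rotaru24,rotaru25}. We borrow from these papers the reading of PGD as DCA and the use of interpolation inequalities. For inexact steps, Maskan et al.~\cite{maskan} bound a DCA gap function, and Mei~\cite{mei} proves tight one-step estimates for convex $f$ under relative errors. A wrong prior causes absolute errors, which persist even after the iterates stop moving. Our contributions are the following (see Table~\ref{tab}).
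\begin{itemize}
\item We prove a mismatch bound whose two constants are optimal for every $\lambda L_f\le1$.
\item We compute the exact effect of the denoiser error for all larger stable $\lambda$, and show that averaging restores the optimal floor for every $\lambda$.
\item For MMSE denoisers we control each iterate, and we bound the proximal error from the priors themselves.
\end{itemize}

\subsection{PnP-PGD with Mismatched Denoiser}

Let $\D$ be the target denoiser and $\hD$ the one actually available, both defined on all of $\R^n$. We study
\begin{equation}\label{eq:pnp}\tag{PnP-PGD}
z_{k+1}=x_k-\lambda\nabla f(x_k),\qquad x_{k+1}=(1-\theta)x_k+\theta\,\hD(z_{k+1}).
\end{equation}
The usual algorithm has $\theta=1$, and this value is meant unless we say otherwise. A value $\theta\in(0,1)$ gives the classical Krasnosel'skii--Mann averaging, which has the same fixed points.

The main example is the MMSE denoiser of a prior $P$, which may be any probability measure on $\R^n$. Its value $\D(z)$ is the mean of the posterior $P_z(dx)\propto e^{-\|x-z\|^2/(2\sigma^2)}P(dx)$. Differentiation under the integral gives $\D=\nabla h_\sigma$ for the smooth convex function
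\begin{equation}\label{eq:h}
h_\sigma(z)=\sigma^2\log\int e^{(\ip{x}{z}-\|x\|^2/2)/\sigma^2}P(dx)\ \le\ \tfrac12\|z\|^2 .
\end{equation}

\subsection{Theoretical Analysis}

Throughout, $\D=\nabla h_\sigma$ with $h_\sigma:\R^n\to\R$ convex and differentiable. Such a map is proximal~\cite{gn20}. Indeed, let $h_\sigma^*$ be the convex conjugate and put
\[
\phi_\sigma=h_\sigma^*-\tfrac12\|\cdot\|^2,\qquad g_\sigma=\tfrac12\|\cdot\|^2-h_\sigma .
\]
By the Fenchel--Young inequality, the quantity
\begin{equation}\label{eq:gap}
\gap(x,z):=\phi_\sigma(x)+\tfrac12\|x-z\|^2-g_\sigma(z)=h_\sigma^*(x)+h_\sigma(z)-\ip{x}{z}
\end{equation}
is nonnegative and vanishes exactly when $x=\D(z)$. So $\D=\mathsf{prox}_{\phi_\sigma}$, and $\gap(x,z)$ is the suboptimality of $x$ in the proximal problem at $z$. The target objective is $F=\lambda f+\phi_\sigma$, as in~\cite{hurault22,xu26a}. We measure the mismatch by
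\[
\epsilon_k=\gap(\hD(z_k),z_k),\qquad d_k=\|\hD(z_k)-\D(z_k)\|,
\]
which are the measures used in~\cite{xu26a} and~\cite{xu26b} respectively, and we write $\bar\epsilon_t=\frac1t\sum_{k=1}^t\epsilon_k$.

\begin{myassump}\label{a1}
$f:\R^n\to\R$ has an $L_f$-Lipschitz gradient, with $L_f>0$. We set $\ell=\lambda L_f$.
\end{myassump}
Convexity of $f$ is not required.

\begin{myassump}\label{a2}
There are constants $0<\mu<1\le\Lambda\le\infty$ such that, for all $z\ne z'$,
\[
\mu\|z-z'\|^2\le\ip{\D(z)-\D(z')}{z-z'}\le\Lambda\|z-z'\|^2 .
\]
\end{myassump}
In~\cite{xu26a} the residual $\mathrm{Id}-\D$ is $L$-Lipschitz with $0<L<1$. This is the case $\mu=1-L$, $\Lambda=1+L$. The learned proximal networks of~\cite{xu26b} have strongly convex potentials, so they also qualify.

So does the MMSE denoiser of every Gaussian mixture $P=P_0*\mathcal N(0,\tau^2I)$. It equals $\mu\,\mathrm{Id}+(1-\mu)\mathsf D^0$, where $\mu=\tau^2/(\tau^2+\sigma^2)$ and $\mathsf D^0$ is the (monotone) MMSE denoiser of $P_0$ at noise variance $\tau^2+\sigma^2$. Two well separated modes already give a slope above $2$, which $L<1$ excludes.

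\begin{myassump}\label{a3}
$F$ is bounded below. We set $\Delta=F(x_0)-\inf F$.
\end{myassump}
Since $\phi_\sigma\ge g_\sigma$, this holds when $f$ and $g_\sigma$ are bounded below. We assume nothing about $\hD$.

To state the main result, define for $0<\ell\le1$, with the convention $1/\infty=0$,
\begin{equation}\label{eq:kappa}
\nu=\frac1{1+\ell},\qquad
\kappa=\mu+\nu+\frac{(\nu-\mu)_+^2}{\Lambda-\mu}+\frac{1-\ell^2}{2\ell}\,(\mu-\nu)_+^2 .
\end{equation}

\begin{mythm}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold with $\ell\le1$. For any mismatched denoiser and any $t\ge1$, the iterates of PnP-PGD satisfy
\begin{equation}\label{eq:main}
\Big(\frac1t\sum_{k=1}^t\|\nabla F(x_k)\|^2\Big)^{1/2}\le\sqrt{\frac{2\Delta}{\kappa\,t}}+\sqrt{\frac{2\bar\epsilon_t}{\mu}} .
\end{equation}
For every $(\mu,\Lambda,\ell)$, neither of the constants $2/\kappa$ and $2/\mu$ can be lowered, however much the other is raised.
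\end{mythm}

The number $\kappa$ is the known constant for exact DCA~\cite{akz} (regimes $p_1$ and $p_2$ in~\cite{rotaru24}). What is new is that arbitrary errors leave it intact and only add the smallest possible floor.

\begin{myremark}
For $\ell<1$, Theorem~2.1 of~\cite{xu26a} bounds the mean squared gradient by
\[
\frac{16}{1-\ell}\,\frac\Delta t+\Big(\frac{16}{1-\ell}+\frac4\mu\Big)\bar\epsilon_t .
\]
(The denominator is printed there as $1-L_f$; we use the form given in~\cite{xu26b}.) Since $\kappa>\frac12$, squaring \eqref{eq:main} gives at most $8\Delta/t+4\bar\epsilon_t/\mu$. Both coefficients are smaller, and neither blows up as $\ell\to1$. For $L=\frac12$ and the value $\ell=0.95$ used in the experiments of~\cite{xu26b}, the floor in \eqref{eq:main} is $4\epsilon$ in place of $328\epsilon$.
\end{myremark}

The condition $\ell\le1$ limits the weight that can be given to the data. The next result removes it.

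\begin{mythm}\label{thm:large}
Let Assumptions~\ref{a1}--\ref{a3} hold with $\Lambda<\infty$. Let $\theta\in(0,1]$ satisfy $\gamma:=\theta(1+\Lambda(\ell-1))<2$, and put
\[
R=\max\Big\{1,\frac{\gamma}{2-\gamma}\Big\},\qquad \Gamma=\frac1\mu+\frac{R-1}{\Lambda}.
\]
For any mismatched denoiser and any $t\ge1$,
\begin{equation}\label{eq:large}
\frac1t\sum_{k=1}^t\|\nabla F(x_k)\|^2\le\frac{2\Gamma\Delta}{\theta t}+\frac1t\sum_{k=1}^t\min\{\Gamma^2d_k^2,\ 2R\Gamma\epsilon_k\}.
\end{equation}
\end{mythm}

Two cases matter most. The plain algorithm, $\theta=1$, is covered for all $\ell<1+1/\Lambda$, with
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1\mu+\frac{2(\ell-1)_+}{1-\Lambda(\ell-1)} .
\end{equation}
For an arbitrary $\ell>1$, the choice $\theta=1/(1+\Lambda(\ell-1))$ gives $R=1$, and therefore
\begin{equation}\label{eq:avg}
\frac1t\sum_{k=1}^t\|\nabla F(x_k)\|^2\le\frac{2(1+\Lambda(\ell-1))\Delta}{\mu t}+\frac{2\bar\epsilon_t}{\mu}.
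\end{equation}
The matching lower bounds are as follows.

\begin{mythm}\label{thm:lower}
Fix $\mu,\Lambda,\ell$, with $\Lambda<\infty$ in (ii)--(iv). There are instances with $n=1$ that satisfy Assumptions~\ref{a1}--\ref{a3} and have the following properties.
\begin{itemize}
\item[(i)] For each $d>0$ there are a data term $f$, a denoiser $\hD$ and two targets $\D^\pm$, all three MMSE denoisers of Gaussian priors, such that at every input $\hD$ has denoiser error $d$ and proximal error $\epsilon=d^2/(2\mu)$ for both targets. For \emph{any} points $x_1,\dots,x_t$, the two objectives satisfy
\[
\max_{\pm}\ \frac1t\sum_{k=1}^t|\nabla F^\pm(x_k)|^2\ge\frac{2\epsilon}\mu=\frac{d^2}{\mu^2}.
\]
\item[(ii)] If $\ell\le1$, then for each $t$ there is a run of PnP-PGD with $\hD=\D$, with $|\nabla F(x_k)|=1$ for all $k\le t$, and with $\Delta\le\kappa t/2+C$, where $C$ does not depend on $t$.
\item[(iii)] If $1<\ell<1+1/\Lambda$, there is a run of PnP-PGD with $d_k=d>0$ and $|\nabla F(x_k)|=\Gamma d$ for all $k$, where $\Gamma$ is given by \eqref{eq:Gamma}.
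\item[(iv)] If $\ell\ge1+1/\Lambda$, there is a run of PnP-PGD with $\hD=\D$ and $\inf_k|\nabla F(x_k)|>0$.
\end{itemize}
\end{mythm}

An algorithm that sees only $f$ and $\hD$ cannot tell the two targets in (i) apart. The floor in \eqref{eq:main} and \eqref{eq:avg} is therefore optimal among all algorithms. By (iii), plain PnP-PGD loses this optimality as soon as $\ell>1$, although it remains stable for $\ell<1+1/\Lambda$. Parts (ii) and (iv) involve no mismatch and are examples of a familiar kind (compare~\cite{akz,rotaru25}); we include them for completeness. We do not claim that the coefficient of $\Delta$ in \eqref{eq:large} is optimal, nor that of $\epsilon_k$ when $R>1$.

\subsection{PnP-PGD with Arbitrary Mismatched Priors}

We now let $\hD$ be the MMSE denoiser of a prior $\widehat P$, with posteriors $\widehat P_z$. The proximal error can then be bounded before the algorithm is run.

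\begin{myprop}\label{prop:kl}
Let $\D$ and $\hD$ be the MMSE denoisers of any two priors $P$ and $\widehat P$. For all $z$,
\[
\gap(\hD(z),z)\le\sigma^2\,\KL(\widehat P_z\,\|\,P_z).
\]
If $d\widehat P/dP=e^V$ with $\sup V-\inf V\le\eta$, then the right side is at most $\sigma^2\eta^2/8$.
\end{myprop}

The second hypothesis holds, for example, when the training and target populations mix the same finitely many classes in different positive proportions.

Without Assumption~\ref{a2}, $F$ may be nonsmooth or infinite. We then use the subdifferential $\partial F(x)=\partial h_\sigma^*(x)-x+\lambda\nabla f(x)$.

\begin{mythm}\label{thm:prior}
Let Assumption~\ref{a1} hold with $\ell\le1$, let $f$ be bounded below, and let $\hD$ be the MMSE denoiser of any prior. Then $\zeta_k=z_k-z_{k+1}$ satisfies $\sum_k\|\zeta_k\|^2<\infty$, and the following hold for every $k\ge1$.
\begin{itemize}
\item[(i)] There is a point $\tilde x_k$ with
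\[
\|\tilde x_k-x_k\|\le\sqrt{\epsilon_k},\qquad \operatorname{dist}(0,\partial F(\tilde x_k))\le\|\zeta_k\|+(2+\ell)\sqrt{\epsilon_k}.
\]
\item[(ii)] Under Assumption~\ref{a2}, $\ \|\nabla F(x_k)\|\le\|\zeta_k\|+\sqrt{2\epsilon_k/\mu}$.
\end{itemize}
\end{mythm}

Part (i) applies to every pair of priors. By (ii), $\epsilon_k\to0$ suffices for $\nabla F(x_k)\to0$, whereas~\cite{xu26a} requires $\sum_k\epsilon_k<\infty$. Under the second hypothesis of Proposition~\ref{prop:kl}, part (ii) gives the dimension-free estimate
\[
\limsup_{k\to\infty}\|\nabla F(x_k)\|\le\frac{\sigma\eta}{2\sqrt\mu}.
\]

\subsection{Equivariant PnP-PGD with Mismatched Denoiser}

Let $T$ be drawn from a probability law on a compact group of isometries of $\R^n$, and let $\hD$ be continuous. Equivariant PnP~\cite{terris} replaces $\hD$ by $\tD(z)=\mathbb E[T^{-1}\hD(Tz)]$. The variance gain from this averaging was pointed out in~\cite[Theorem~2.3]{xu26a}. It combines with the optimal constants as follows.

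\begin{mycor}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $g_\sigma\circ T=g_\sigma$ for all $T$. This is the case for the MMSE denoiser of an invariant prior. Then PnP-PGD run with $\tD$ satisfies \eqref{eq:main} with
\[
\epsilon_k\le\mathbb E\,\gap(\hD(Tz_k),Tz_k)-\frac1{2\Lambda}\,\mathbb E\|T^{-1}\hD(Tz_k)-\tD(z_k)\|^2 .
\]
\end{mycor}

\section{Proofs}

\subsection{Warm-up}

Set
\[
\psi=h_\sigma^*,\qquad q=\tfrac12\|\cdot\|^2-\lambda f,\qquad m=\frac1\Lambda,\quad M=\frac1\mu,\quad a=1-\ell,\quad b=1+\ell .
\]
Then $F=\psi-q$ and $z_{k+1}=\nabla q(x_k)$. For a differentiable $\varphi$, write
\[
B_\varphi(x,x')=\varphi(x)-\varphi(x')-\ip{\nabla\varphi(x')}{x-x'} .
\]
Expanding the definitions shows that, for any $x,x^+$ at which $\psi$ is finite and for $z=\nabla q(x)$,
\begin{equation}\label{eq:id}
F(x)-F(x^+)=\gap(x,z)-\gap(x^+,z)+B_q(x^+,x).
\end{equation}

We say that $\varphi$ has \emph{curvature in $[c_1,c_2]$} if $\varphi-\frac{c_1}2\|\cdot\|^2$ and $\frac{c_2}2\|\cdot\|^2-\varphi$ are convex. By Assumption~\ref{a1}, $q$ has curvature in $[a,b]$.

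A proper closed convex function is $c$-strongly convex if and only if its conjugate is differentiable with a $1/c$-Lipschitz gradient~\cite[Proposition~12.60]{rw}. Hence, under Assumption~\ref{a2}, $\psi$ is finite and differentiable on $\R^n$, has curvature in $[m,M]$, and satisfies $\nabla\psi=\D^{-1}$. It follows that
\begin{equation}\label{eq:ed}
\gap(x,z)=B_\psi(x,\D(z)),\qquad m\,d_k^2\le2\epsilon_k\le M\,d_k^2 .
\end{equation}

For $0\le c_1<c_2$ define the convex quadratic form
\begin{equation}\label{eq:Q}
Q_{c_1,c_2}(v,w)=c_1\|v\|^2+\frac{\|w-c_1v\|^2}{c_2-c_1}
=\frac{\|w\|^2}{c_2}+\frac{c_1c_2}{c_2-c_1}\Big\|v-\frac w{c_2}\Big\|^2 .
\end{equation}
Both expressions equal $(c_1c_2\|v\|^2-2c_1\ip vw+\|w\|^2)/(c_2-c_1)$. The following interpolation inequality is standard~\cite{thg}.

\begin{mylem}\label{lem:int}
Let $\varphi$ have curvature in $[c_1,c_2]$, with $0\le c_1<c_2$. Put $v=x-x'$ and $w=\nabla\varphi(x)-\nabla\varphi(x')$. Then $2B_\varphi(x,x')\ge Q_{c_1,c_2}(v,w)$ and $\ip vw\ge\|w\|^2/c_2$.
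\end{mylem}
\begin{proof}
A convex function $\chi$ with a $c$-Lipschitz gradient satisfies $2B_\chi(x,x')\ge\|\nabla\chi(x)-\nabla\chi(x')\|^2/c$~\cite[Theorem~2.1.5]{nesterov}. Taking $\chi=\varphi-\frac{c_1}2\|\cdot\|^2$ and $c=c_2-c_1$ gives the first claim. The second follows from \eqref{eq:Q} and $\ip vw=B_\varphi(x,x')+B_\varphi(x',x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

An inexact step may increase $F$. We first show that it decreases $F$ whenever the gradients at both of its ends exceed the error level. We then treat the whole trajectory as one step in a product space.

\begin{mylem}\label{lem:step}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $\ell\le1$. Take any $x,x^+\in\R^n$, and put $z=\nabla q(x)$ and $\rho=\sqrt{2\gap(x^+,z)/\mu}$. If $s>0$ and
\[
\min\{\|\nabla F(x)\|,\|\nabla F(x^+)\|\}\ge\rho+s,
\]
then $2(F(x)-F(x^+))\ge\kappa s^2$.
\end{mylem}

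\begin{proof}
Let $u=\D(z)$, so that $\nabla\psi(u)=z$. Define
\begin{align*}
G&=\nabla\psi(x)-z, & r&=\nabla\psi(x^+)-z, & \zeta&=z-\nabla q(x^+),\\
\xi&=x-u-\mu G, & \omega&=x^+-u-\mu r, & v&=x-x^+ .
\end{align*}
Then $\nabla F(x)=G$, $\nabla F(x^+)=r+\zeta$, and $v=\mu(G-r)+\xi-\omega$. Let $W=mM/(M-m)=1/(\Lambda-\mu)$. By \eqref{eq:ed} and Lemma~\ref{lem:int},
\begin{equation}\label{eq:two}
2\gap(x,z)\ge\mu\|G\|^2+W\|\xi\|^2,\qquad \mu\rho^2\ge\mu\|r\|^2+W\|\omega\|^2 .
\end{equation}
In particular $\|r\|\le\rho$. Since $\|r+\zeta\|\ge\rho+s$, we can write
\[
\|G\|=\rho+s+i,\qquad \|\zeta\|=s+j,\qquad\text{with } i\ge0\text{ and } j\ge\rho-\|r\|\ge0 .
\]
Note that $\|G\|^2-\rho^2\ge s^2+2s(\rho+i)$. Combining \eqref{eq:id}, \eqref{eq:two} and Lemma~\ref{lem:int} for $q$ therefore gives
\begin{equation}\label{eq:base}
2(F(x)-F(x^+))\ge\mu s^2+2\mu s(\rho+i)+W\|\xi\|^2+Q_{a,b}(v,\zeta).
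\end{equation}

\emph{Case 1: $\mu\ge\nu$.} As $\nabla\psi$ is $M$-Lipschitz, $\|v\|\ge\mu\|G-r\|\ge\mu s$. Also $\|\zeta\|\ge s$. By Cauchy--Schwarz, $Q_{a,b}(v,\zeta)\ge Q_{a,b}(\|v\|,\|\zeta\|)$. As a function of two scalars, $Q_{a,b}$ is convex, and its partial derivatives at $(\mu s,s)$ are
\[
\frac{2a(b\mu-1)s}{b-a}\ge0\qquad\text{and}\qquad\frac{2(1-a\mu)s}{b-a}\ge0 .
\]
Hence
\[
Q_{a,b}(v,\zeta)\ge Q_{a,b}(\mu s,s)=\Big(\nu+\frac{1-\ell^2}{2\ell}(\mu-\nu)^2\Big)s^2=(\kappa-\mu)s^2,
\]
and \eqref{eq:base} gives the result.

\emph{Case 2: $\mu<\nu$.} By \eqref{eq:Q}, $Q_{a,b}(v,\zeta)\ge\nu\|\zeta\|^2\ge\nu s^2+2\nu sj$. If $\Lambda=\infty$, then $\kappa=\mu+\nu$ and we are done. Otherwise put
\[
c=\nu-\mu,\qquad w=Wc\in(0,1),\qquad p=\frac{\ip r\zeta}{\|\zeta\|},\qquad \rho'=\min\{\rho,\,p+j\},
\]
so that $\kappa=\mu+\nu+Wc^2$. The second part of Lemma~\ref{lem:int}, applied to $q$, gives
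\[
\nu\|\zeta\|\le\frac{\ip v\zeta}{\|\zeta\|}\le\mu(\|G\|-p)+\|\xi\|+\|\omega\| .
\]
This rearranges to $\|\xi\|-cs\ge\nu j-\mu i-\mu(\rho-p)-\|\omega\|$. By convexity of the square, $W\|\xi\|^2\ge Wc^2s^2+2ws(\|\xi\|-cs)$. Insert these bounds in \eqref{eq:base}, and then use $w\le1$ and $\nu\ge\mu$:
\begin{align}
\frac{2(F(x)-F(x^+))-\kappa s^2}{2s}
&\ge\mu(\rho+i)+\nu j+w\big(\nu j-\mu i-\mu(\rho-p)-\|\omega\|\big)\notag\\
&\ge\mu\big((1-w)\rho+w(p+j)\big)+\nu j-w\|\omega\|\notag\\
&\ge\mu\rho'+\nu j-w\|\omega\|.\label{eq:last}
\end{align}
To control $\omega$, we claim that
\begin{equation}\label{eq:claim}
\rho'\ge0\qquad\text{and}\qquad\rho^2-\|r\|^2\le2j\rho' .
\end{equation}
If $\rho'=\rho$, this follows from $0\le\rho-\|r\|\le j$. If $\rho'=p+j<\rho$, we expand
\[
(\rho+s)^2\le\|r+\zeta\|^2=\|r\|^2+2p(s+j)+(s+j)^2
\]
to obtain
\[
0\le\rho^2-\|r\|^2\le2s(p+j-\rho)+2pj+j^2<2j(p+j).
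\]
Since $j\ge0$, this forces $p+j>0$, and \eqref{eq:claim} follows. Now \eqref{eq:two} and \eqref{eq:claim} give
\[
w^2\|\omega\|^2=wc\,W\|\omega\|^2\le wc\,\mu(\rho^2-\|r\|^2)\le2\mu\nu j\rho'\le(\mu\rho'+\nu j)^2 .
\]
So the right side of \eqref{eq:last} is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $(\R^n)^{t+1}$, take as data term the sum of $f$ over the $t+1$ blocks, and as target denoiser the map that applies $\D$ to each block. These satisfy Assumptions~\ref{a1} and~\ref{a2} with the same constants. The corresponding objective $\mathbf F$ and the gap \eqref{eq:gap} are sums over the blocks. Consider the points
\[
X=(x_0,\dots,x_{t-1},x_t),\qquad X^+=(x_1,\dots,x_t,\D(z_{t+1})).
\]
The gradient step from $X$ leads to $(z_1,\dots,z_{t+1})$. The last block of $X^+$ has zero gap, so in Lemma~\ref{lem:step} we have $\rho^2=\frac2\mu\sum_{k=1}^t\epsilon_k$. The objective values telescope:
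\[
\mathbf F(X)-\mathbf F(X^+)=F(x_0)-F(\D(z_{t+1}))\le\Delta .
\]
Both points contain the blocks $x_1,\dots,x_t$. Thus $\|\nabla\mathbf F(X)\|$ and $\|\nabla\mathbf F(X^+)\|$ are both at least
\[
S=\Big(\sum_{k=1}^t\|\nabla F(x_k)\|^2\Big)^{1/2}.
\]
Either $S\le\rho$, or Lemma~\ref{lem:step} with $s=S-\rho$ gives $\kappa(S-\rho)^2\le2\Delta$. In both cases $S\le\sqrt{2\Delta/\kappa}+\rho$. Dividing by $\sqrt t$ proves \eqref{eq:main}.

For optimality, let $t\to\infty$ in Theorem~\ref{thm:lower}. In part (i) both values of $\Delta$ stay fixed, so $2/\mu$ cannot be lowered. In part (ii) $\bar\epsilon_t=0$, so $2/\kappa$ cannot be lowered when $\Lambda<\infty$. The class with $\Lambda=\infty$ contains all classes with finite $\Lambda$, and its $\kappa$ is the limit of theirs, which settles the remaining case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

\begin{proof}
Take any $x,\hat x\in\R^n$ and let $x^+=(1-\theta)x+\theta\hat x$. Put $z=\nabla q(x)$, $u=\D(z)$, $\epsilon=\gap(\hat x,z)$, $d=\|\hat x-u\|$ and $G=\nabla F(x)=\nabla\psi(x)-\nabla\psi(u)$. The function $\gap(\cdot,z)$ is $m$-strongly convex, so
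\[
\gap(x^+,z)\le(1-\theta)\gap(x,z)+\theta\epsilon-\tfrac m2\theta(1-\theta)\|x-\hat x\|^2 .
\]
Also $B_q(x^+,x)\ge\frac12(1-\ell)\theta^2\|x-\hat x\|^2$, and $\theta(\ell-1)-m(1-\theta)=m(\gamma-1)$. With $\beta=(\gamma-1)_+\in[0,1)$, identity \eqref{eq:id} yields
\begin{equation}\label{eq:rel}
\tfrac2\theta\big(F(x)-F(x^+)\big)\ge2\gap(x,z)-2\epsilon-m\beta\|x-\hat x\|^2 .
\end{equation}
We have $R=(1+\beta)/(1-\beta)$, so Young's inequality gives
\[
\beta\|x-\hat x\|^2\le\beta(1+R^{-1})\|x-u\|^2+\beta(1+R)d^2=(1-R^{-1})\|x-u\|^2+(R-1)d^2 .
\]
By Lemma~\ref{lem:int}, $2\gap(x,z)\ge m\|x-u\|^2+\|G-m(x-u)\|^2/(M-m)$. Substituting both bounds in \eqref{eq:rel},
\[
\tfrac2\theta\big(F(x)-F(x^+)\big)+2\epsilon+m(R-1)d^2
\ge\frac{\|m(x-u)\|^2}{mR}+\frac{\|G-m(x-u)\|^2}{M-m}\ge\frac{\|G\|^2}{\Gamma}.
\]
The last step is Cauchy--Schwarz, since $\Gamma=mR+(M-m)$. As in \eqref{eq:ed}, $md^2\le2\epsilon\le Md^2$, and so
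\[
2\epsilon+m(R-1)d^2\le\min\{\Gamma d^2,\,2R\epsilon\}.
\]
Apply this with $(x,\hat x)=(x_k,\hD(z_{k+1}))$ for $0\le k<t$, and once more with $(x,\hat x)=(x_t,\D(z_{t+1}))$, where $\epsilon=d=0$. The differences of $F$ add up to at most $\Delta$. Multiplying the sum by $\Gamma/t$ gives \eqref{eq:large}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Take $f=0$ and $\tau^2=\mu\sigma^2/(1-\mu)$. The priors $\mathcal N(0,\tau^2)$ and $\mathcal N(\pm d/(1-\mu),\tau^2)$ have MMSE denoisers $\hD(z)=\mu z$ and $\D^\pm(z)=\mu z\pm d$. Up to constants, $\psi^\pm(x)=(x\mp d)^2/(2\mu)$, so the proximal error is $d^2/(2\mu)$ by \eqref{eq:ed}. The objectives $F^\pm=\psi^\pm-x^2/2$ are bounded below because $\mu<1$. Their derivatives differ by $2d/\mu$ everywhere. Hence $|\nabla F^+(x)|^2+|\nabla F^-(x)|^2\ge2d^2/\mu^2$ for all $x$, and averaging over $x_1,\dots,x_t$ proves the claim.

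In the other parts we specify $\psi$ with curvature in $[m,M]$ and $q$ with curvature in $[a,b]$. Then $\D=(\psi')^{-1}$ and $\lambda f=x^2/2-q$ satisfy Assumptions~\ref{a1} and~\ref{a2}.

(ii) Let $\delta=\max\{\mu,\nu\}$ and $x_k=-k\delta$. Then $1/\delta=\min\{M,b\}$ lies in both $[m,M]$ and $[a,b]$. On each cell $[x_{k+1},x_k]$, $0\le k<t$, choose the second derivatives as follows:
\begin{itemize}
\item $\psi''=M$ on the rightmost part of length $(1-m\delta)/(M-m)$, and $\psi''=m$ on the rest;
\item $q''=b$ on the leftmost part of length $(1-a\delta)/(b-a)$, and $q''=a$ on the rest.
\end{itemize}
Both lengths lie in $[0,\delta]$. Outside $[x_t,x_0]$ let $\psi''=M$ and $q''=a$. Normalize by $\psi'(0)=1$ and $q'(0)=0$.

Both $\psi'$ and $q'$ increase by $1$ across each cell, so $\psi'(x_k)=1-k$ and $q'(x_k)=-k$. Thus $F'(x_k)=1$ for $k\le t$, and $x_{k+1}=\D(q'(x_k))$ for $k<t$. By \eqref{eq:id} and \eqref{eq:Q},
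\begin{align*}
2\big(F(x_k)-F(x_{k+1})\big)&=2\int_{x_{k+1}}^{x_k}\big[(x_k-x)\psi''(x)+(x-x_{k+1})q''(x)\big]\,dx\\
&=Q_{m,M}(\delta,1)+Q_{a,b}(\delta,1)=\kappa .
\end{align*}
Each cell has length less than $1$, and $|F'|\le1+M+b$ on it. To the right of $x_0$, $F$ increases. To the left of $x_t$, $F\ge F(x_t)-1/(2(M-a))$. Hence
\[
\Delta\le\frac{\kappa t}2+1+M+b+\frac1{2(M-a)} .
\]

(iii) Let $\alpha=\ell-1$, $\beta=\Lambda\alpha\in(0,1)$ and $d=1-\beta$. Take $q(x)=-\alpha x^2/2$. Let $\psi$ be even with $\psi(0)=0$, and with $\psi''=m$ on $(-\beta,\beta)$ and $\psi''=M$ elsewhere. Then $F\ge0$, $\D(\pm\alpha)=\pm\beta$ and $\psi'(1)=\alpha+Md$. Define
\[
\hD(z)=\D(z)+d\,\max\{-1,\min\{1,z/\alpha\}\}.
\]
This map is increasing, lies within $d$ of $\D$ everywhere, and satisfies $\hD(\pm\alpha)=\pm1$. From $x_0=1$ we get $x_k=(-1)^k$ and $d_k=d$. Finally,
\[
|F'(x_k)|=Md+2\alpha=\Big(M+\frac{2\alpha}{1-\Lambda\alpha}\Big)d=\Gamma d .
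\]

(iv) Keep $q(x)=-\alpha x^2/2$ with $\alpha=\ell-1$, and take $\psi(x)=mx^2/2$ and $x_0=1$. Then $F=(m+\alpha)x^2/2\ge0$ and $x_k=(-\Lambda\alpha)^k$. Since $\Lambda\alpha\ge1$, we have $|F'(x_k)|\ge m+\alpha$ for all $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kl}}

\begin{proof}
Let $\hat x=\hD(z)$, the mean of $\widehat P_z$. We may assume that the divergence is finite. By \eqref{eq:h} and Jensen's inequality (the Donsker--Varadhan bound), for every $w\in\R^n$,
\[
h_\sigma(w)-h_\sigma(z)=\sigma^2\log\int e^{\ip{x}{w-z}/\sigma^2}P_z(dx)\ge\ip{\hat x}{w-z}-\sigma^2\KL(\widehat P_z\|P_z).
\]
Rearranging and taking the supremum over $w$ gives $h_\sigma^*(\hat x)+h_\sigma(z)-\ip{\hat x}z\le\sigma^2\KL(\widehat P_z\|P_z)$, which is the first claim.

The second is the argument behind Hoeffding's lemma. Let $\chi(s)=\log\int e^{sV}dP_z$. Then $\chi''(s)$ is the variance of $V$ under a probability measure, so $\chi''\le\eta^2/4$. Since $d\widehat P_z/dP_z=e^{V-\chi(1)}$,
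\[
\KL(\widehat P_z\|P_z)=\chi'(1)-\chi(1)=\int_0^1s\,\chi''(s)\,ds\le\frac{\eta^2}8 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}

\begin{proof}
As in~\cite{xu20}, the iterates descend on the objective of the prior that is actually used. Let $\widehat h_\sigma$, $\widehat\phi_\sigma$, $\widehat\gap$ and $\widehat F$ be the objects built from $\widehat P$. By \eqref{eq:h}, $\widehat\phi_\sigma\ge0$, so $\widehat F\ge\lambda\inf f$. For $k\ge1$ we have $\widehat\gap(x_k,z_k)=0$, and in particular $\widehat F(x_k)$ is finite. Identity \eqref{eq:id} for $\widehat F$ and Lemma~\ref{lem:int} for $q$ give, for $k\ge2$,
\[
\widehat F(x_{k-1})-\widehat F(x_k)\ge B_q(x_k,x_{k-1})\ge\tfrac\nu2\|\zeta_k\|^2 .
\]
Therefore $\sum_{k\ge2}\|\zeta_k\|^2\le2(1+\ell)(\widehat F(x_1)-\lambda\inf f)<\infty$.

(i) We use Carlier's refinement of the Fenchel--Young inequality~\cite{carlier} and recall its short proof. Let $w$ minimize the strongly convex function $h_\sigma(w)+\frac12\|w-z_k-x_k\|^2$, and put $\tilde x_k=\D(w)$. Then $w-z_k=x_k-\tilde x_k$ and $w\in\partial\psi(\tilde x_k)$. The inequalities
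\[
\psi(x_k)\ge\ip{x_k}w-h_\sigma(w),\qquad h_\sigma(z_k)\ge h_\sigma(w)+\ip{\tilde x_k}{z_k-w}
\]
give $\epsilon_k\ge\ip{x_k-\tilde x_k}{w-z_k}=\|x_k-\tilde x_k\|^2$. The set $\partial F(\tilde x_k)$ contains
\[
w-\nabla q(\tilde x_k)=(w-z_k)+\zeta_k+\big(\nabla q(x_k)-\nabla q(\tilde x_k)\big),
\]
whose norm is at most $\|\zeta_k\|+(2+\ell)\sqrt{\epsilon_k}$.

(ii) We have $\nabla F(x_k)=(\nabla\psi(x_k)-z_k)+\zeta_k$. By \eqref{eq:ed} and Lemma~\ref{lem:int}, $\mu\|\nabla\psi(x_k)-z_k\|^2\le2\epsilon_k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
For an MMSE denoiser, $g_\sigma(z)=-\sigma^2\log\int e^{-\|x-z\|^2/(2\sigma^2)}P(dx)$, which is invariant when $P$ is. In general, invariance of $g_\sigma$ passes to $\phi_\sigma(x)=\sup_z\{g_\sigma(z)-\frac12\|x-z\|^2\}$. By \eqref{eq:gap}, it follows that $\gap(T^{-1}x,z)=\gap(x,Tz)$. Let $Y=T^{-1}\hD(Tz_k)$. Jensen's inequality for the convex function $\gap(\cdot,z_k)-\frac m2\|\cdot\|^2$ gives
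\[
\gap(\mathbb EY,z_k)\le\mathbb E\,\gap(Y,z_k)-\tfrac m2\,\mathbb E\|Y-\mathbb EY\|^2 .
\]
This is the stated bound on $\epsilon_k$, and Theorem~\ref{thm:main} applies to $\tD$.
\end{proof}

\end{document}
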